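\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hd}{\mathsf{d}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcz}{\mathcal{Z}}

\title{Nonsynchronous Sampling Changes the Optimal Rates\\ for L\'evy Processes with Unequal Jump Activities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}
We determine the minimax rates for the drift and the scale matrix of a two-dimensional L\'evy process observed nonsynchronously, with step of order $h_n\to0$, up to a polynomially growing time $T_n=nh_n$.
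The driving noise has a known law. It consists of two independent subordinated Brownian motions with activity indices $0<\beta_1<\beta_2<2$, and the more active one enters both components.
We show that the three parameters of the less active factor have the rates that synchronous sampling would give at a much coarser step $H_n$.
For disjoint periodic grids, $H_n=h_n^{\beta_1(2+\beta_2)/(\beta_2(2+\beta_1))}$.
For Poisson sampling and other regular renewal schemes, $H_n=h_n^{2\beta_1/(\beta_1+\beta_2)}$ when $\beta_2>1$.
Thus nonsynchronicity costs a power of $h_n$, and the power depends on the scheme.
In these models the rate $\sqrt{T_n}$ of Gaussian quasi-likelihood estimation can always be improved, but by no power of $h_n$ common to all of them, although synchronous data give the rate $\sqrt n$ for the scale in every one.

\section{Introduction}

Consider the two-dimensional process
\begin{equation}\label{model}
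X_t=A(\theta)t+C(\theta)J_t,\qquad t\ge0,
\end{equation}
where $J=(J^1,J^2)^\top$ is a centered pure-jump L\'evy process with independent components, and $J^1$ is less active than $J^2$.
The drift and the scale matrix are unknown. We write them in terms of $\theta=(\mu_1,\sigma_1,\kappa_1,\mu_2,\sigma_2,\kappa_2)\in\Theta\subset\R^6$ as
\begin{equation}\label{param}
A=\Gamma\binom{\mu_1}{\mu_2},\qquad
C=\Gamma\begin{pmatrix}\sigma_1&0\\0&\sigma_2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1+\kappa_1\kappa_2&\kappa_1\\ \kappa_2&1\end{pmatrix}.
\end{equation}
Up to the signs of its columns, every invertible matrix with $C_{22}\ne0$ has this form.
Each component of $X$ is recorded at its own times in $[0,T_n]$, where $T_n=nh_n$ and the typical spacing is of order $h_n$.
We ask how fast $\theta$ can be estimated.

Nonsynchronous data arise whenever two assets are traded at different moments.
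For diffusion processes, Hayashi and Yoshida~\cite{HY} estimated the covariation from such data, and Ogihara and Yoshida~\cite{OY} developed quasi-likelihood analysis.
The efficiency results of Ogihara~\cite{O15,O23} show that, for nondegenerate diffusions, the sampling scheme affects the optimal variance and leaves the optimal rate unchanged.
For the L\'evy model \eqref{model}, Ogihara and Uehara~\cite{OU} recently proved that a Gaussian quasi-likelihood estimator is asymptotically normal with rate $\sqrt{T_n}$, which is also its rate for synchronous data (Masuda~\cite{M13}).
They give no lower bound.

Optimal rates are well understood for one-dimensional locally stable processes with a known noise law and equidistant observations.
In the symmetric case with index $\beta$, they are $\sqrt n$ for the scale and $\sqrt n\,h_n^{1-1/\beta}$ for the drift; see A\"it-Sahalia and Jacod~\cite{AJ08}, Kawai and Masuda~\cite{KM}, and Ivanenko, Kulik and Masuda~\cite{IKM}.
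It is also known that the less active term in a \emph{sum} of two L\'evy processes is harder to estimate \cite{AJ08,AJ12}.
This difficulty does not occur in \eqref{model} with synchronous data, because
\begin{equation}\label{spread}
X^1_t-\kappa_1X^2_t=\mu_1t+\sigma_1J^1_t
\end{equation}
contains no trace of $J^2$.
We are not aware of an earlier result on optimal rates for this model under nonsynchronous sampling.

In this paper we find these rates for all six parameters, when $J^1$ and $J^2$ are subordinated Brownian motions of known laws with indices $\beta_1<\beta_2$, and $\kappa_1\ne0$.
For the schemes that we treat, $(\mu_2,\sigma_2,\kappa_2)$ keeps its synchronous rates, whereas in the rates for $(\mu_1,\sigma_1,\kappa_1)$ the step $h_n$ is replaced by
\begin{equation}\label{Hn}
H_n=\begin{cases}
h_n&\text{for periodic grids sharing a time in each period},\\
h_n^{2\beta_1/(\beta_1+\beta_2)}&\text{for independent renewal schemes, if }\beta_2>1,\\
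h_n^{\beta_1(2+\beta_2)/(\beta_2(2+\beta_1))}&\text{for disjoint periodic grids}.
\end{cases}
\end{equation}
The renewal intervals are required to have bounded densities and moments of all orders, so Poisson sampling is included.
The three exponents in \eqref{Hn} are strictly decreasing.
In particular, the optimal rate $\sqrt{T_n/H_n}$ for $\sigma_1$ is polynomially slower than $\sqrt n$ in the last two cases.
Among models that satisfy all the assumptions of \cite{OU}, it can equal $\sqrt{T_n}\,h_n^{-a}$ for any $a\in(0,1/2)$.
The upper and lower bounds match without logarithmic factors. We do not identify the optimal constants.

The loss arises because evaluating the two terms of \eqref{spread} at different times leaves an increment of $J^2$, which acts as an observation error on $J^1$.
Regarding asynchronicity as an error term is common in the continuous case (see, for example, \cite{XZ}).
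Here the error is much larger than an increment of the signal, so the problem resembles the noisy diffusion model of Gloter and Jacod~\cite{GJ}.
L\'evy models with external noise are studied in \cite{Bull,FL}.
For the lower bound we condition on the subordinators, a standard device (cf.\ \cite{Kus}), and then construct changes of $J^2$ that hide a change of $J^1$ at all observation times.
For the upper bound we combine characteristic functions, as in \cite{TT,Bull}, with a median version of pre-averaging \cite{JLMPV}.
The passage from Hellinger bounds to an estimator follows Ibragimov and Has'minskii~\cite{IH}, with the square root of the likelihood used as in Walker and Hjort~\cite{WH}.

Section~\ref{main} states the two bounds under general conditions on the observation times.
Section~\ref{suff} treats periodic and renewal schemes, and Section~\ref{example} compares the rates with that of \cite{OU}.
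All proofs are in Section~\ref{proofs}.

\section{Main results}\label{main}

Throughout, $(h_n)$ and $(H_n)$ are deterministic sequences such that, for some $\epsilon>0$ and all large $n$,
\begin{equation}\label{hcond}
n^{\epsilon-1}\le h_n\le n^{-\epsilon},\qquad h_n\le H_n\le h_n^{\beta_1/\beta_2}.
\end{equation}
The condition on $h_n$ is weaker than the one in \cite{OU}.
We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
The standard unit vectors are denoted by $e_j$.

\begin{description}
\item[Assumption (A1).]
We have $J^l_t=W^l_{\tau^l_t}$ for $l=1,2$, where the standard Brownian motions $W^1,W^2$ and the subordinators $\tau^1,\tau^2$ are mutually independent.
Each $\tau^l_1$ has mean one and moments of all orders.
For some $0<\beta_1<\beta_2<2$, the Laplace exponents $\phi_l(\lambda)=-\log E[e^{-\lambda\tau^l_1}]$ satisfy
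\[
\phi_l'(\lambda)\asymp(1+\lambda)^{\beta_l/2-1},\qquad\lambda\ge0.
\]
\item[Assumption (A2).]
The set $\Theta$ is a product of six compact nondegenerate intervals, on which $\sigma_1>0$, $\sigma_2>0$ and $\kappa_1\ne0$.
\end{description}
The normal tempered stable processes, with $\phi_l(\lambda)=(2/\beta_l)\{(1+\lambda)^{\beta_l/2}-1\}$, satisfy (A1). The index $\beta_l=1$ gives a normal inverse Gaussian process.
Under (A2), both $C_{12}$ and $C_{22}$ are bounded away from zero.

The component $X^l$ is observed at finitely many times $0=S_0^{n,l}<S_1^{n,l}<\cdots$ in $[0,T_n]$.
These times are independent of $(W^1,W^2,\tau^1,\tau^2)$, and their law does not involve $\theta$.
Let $r_n$ be the largest length of an open subinterval of $[0,T_n]$ in which one of the components is not observed.
Let $0=t_0<\cdots<t_N$ be the union of the two sets of times. We call $(t_{j-1},t_j)$ the $j$-th \emph{cell} and write $d_j$ for its length.

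A nonempty open interval $G\subset(0,t_N)$ is \emph{admissible} if $|G|\le H_n$ and $G$ contains no time at which both components are observed.
Let $\mcj(G)$ be the set of indices of the cells that meet $G$, and put
\[
p_j=\inf\Big\{|G|^{-2/\beta_1}+\sum_{i\in\mcj(G)}d_i^{-2/\beta_2}\ ;\ G\text{ is admissible and }j\in\mcj(G)\Big\}.
\]
This quantity will bound the precision with which the data determine a jump of $J^1$ in the $j$-th cell.

\begin{description}
\item[Assumption (A3).]
We have $P(r_n\le H_n)\to1$, and the two sequences
\begin{equation}\label{A3}
\frac1n\sum_{j=1}^N\Big(\frac{d_j}{h_n}\Big)^{1-2/\beta_2},\qquad
\frac{H_n^{2/\beta_1}}{T_n}\sum_{j=1}^Nd_jp_j
\end{equation}
are tight.
\end{description}

With the coordinates ordered as $(\mu_1,\sigma_1,\kappa_1,\mu_2,\sigma_2,\kappa_2)$, define
\[
R_n=\sqrt{T_n}\,\mathrm{diag}\Big(H_n^{1/2-1/\beta_1},\ H_n^{-1/2},\ H_n^{-1/\beta_1},\ h_n^{1/2-1/\beta_2},\ h_n^{-1/2},\ h_n^{-1/\beta_2}\Big).
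\]

\begin{theorem}\label{lower}
Assume (A1)--(A3). Then, for every interior point $\theta_0$ of $\Theta$ and every $j\in\{1,\dots,6\}$,
\[
\liminf_{c\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\bar\theta_n}\ \max_{\theta\in\{\theta_0,\ \theta_0+2cR_n^{-1}e_j\}}
P_\theta\big(|[R_n(\bar\theta_n-\theta)]_j|\ge c\big)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

The two hypotheses differ in one coordinate only. The bound therefore holds even if the law of $J$ and the other five parameters are known.

Attaining these rates requires enough informative stretches of data. Fix a constant $K\ge1$.
A \emph{short block} is a closed interval with length in $[h_n,Kh_n]$ such that each of its five equal closed subintervals contains observation times of both components.

A \emph{pair} $(s,t)$ consists of an observation time $s$ of $X^1$ and an observation time $t$ of $X^2$. Its \emph{span} is the closed interval between them.
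A \emph{cluster} is a family of an odd number $k$ of pairs whose spans have disjoint interiors and lengths at most $K(kH_n^{2/\beta_1})^{\beta_2/2}$.
For two clusters we write $\mck\prec\mck'$ if every time in $\mck'$ exceeds every time in $\mck$ by at least $3H_n$.
A \emph{long block} is a closed interval of length at most $KH_n$ for which one of the following holds.
\begin{itemize}
\item[(i)] It contains clusters $\mck_1\prec\mck_2\prec\mck_3$, and $\mck_3$ is a translate of $\mck_2$.
\item[(ii)] It contains clusters $\mck_1\prec\mck_2$ consisting of one pair each, and $\beta_2>1$.
\end{itemize}

\begin{description}
\item[Assumption (A4).]
For some $K$, with probability tending to one, $[0,T_n]$ contains a family of at least $T_n/(Kh_n)$ short blocks with disjoint interiors, and also a family of at least $T_n/(KH_n)$ long blocks with disjoint interiors.
\end{description}

Given the observation times and the subordinators, the observations at positive times have a nondegenerate Gaussian law.
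Averaging its density over the subordinators gives the likelihood $L_n(\theta)>0$. We set
\[
\hat\theta_n=\frac{\int_\Theta\theta\,L_n(\theta)^{1/2}d\theta}{\int_\Theta L_n(\theta)^{1/2}d\theta}.
\]

\begin{theorem}\label{upper}
Assume (A1)--(A4). Then
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}P_\theta\big(|R_n(\hat\theta_n-\theta)|>x\big)=0.
\]
\end{theorem}

When both theorems apply, we call the diagonal entries of $R_n$ the \emph{optimal rates}.
The estimator $\hat\theta_n$ does not require $H_n$, but it does use the law of $J$.
Its purpose is to show that Theorem~\ref{lower} is sharp, and we make no claim about its computational cost.

\section{Sufficient conditions for the assumptions}\label{suff}

We now compute $H_n$ for two classes of schemes. The first contains both synchronous sampling and alternating sampling of the two components.

\begin{description}
\item[Assumption (P).]
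There are nonempty finite sets $\Lambda^1,\Lambda^2\subset(0,1]$ such that the positive observation times of $X^l$ are the numbers $h_n(i+\lambda)\le T_n$ with $i\in\{0,1,\dots\}$ and $\lambda\in\Lambda^l$.
\end{description}

\begin{proposition}\label{periodic}
Assume (P). If $\Lambda^1\cap\Lambda^2\ne\emptyset$, then (A3) and (A4) hold with $H_n=h_n$. Otherwise they hold with
$H_n=h_n^{\beta_1(2+\beta_2)/(\beta_2(2+\beta_1))}$.
\end{proposition}

\begin{description}
\item[Assumption (RD).]
The positive observation times of $X^l$ are the sums $h_n(\xi^l_1+\cdots+\xi^l_i)\le T_n$.
Here $(\xi^1_i)_i$ and $(\xi^2_i)_i$ are two independent i.i.d.\ sequences of positive variables, not depending on $n$, and each $\xi^l_1$ has a bounded density and moments of all orders.
\end{description}

\begin{proposition}\label{renewal}
Assume (RD) and $\beta_2>1$. Then (A3) and (A4) hold with $H_n=h_n^{2\beta_1/(\beta_1+\beta_2)}$.
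\end{proposition}

All three choices of $H_n$ satisfy \eqref{hcond}.
Assumption (RD) covers Poisson sampling and the gamma scheme in the simulations of \cite{OU}.
We do not treat renewal sampling with $\beta_2\le1$, where very short cells are no longer negligible in the first sum of \eqref{A3}.

The following informal calculation explains the exponents.
In time $H$, the factor $J^1$ moves by about $H^{1/\beta_1}$, and there are about $k=H/h_n$ neighboring pairs.
On disjoint periodic grids, each pair measures \eqref{spread} with an error of order $h_n^{1/\beta_2}$, and their median has an error of order $h_n^{1/\beta_2}k^{-1/2}$.
Under (RD), the closest pair has a span of order $h_n/k$ and hence an error of order $h_n^{1/\beta_2}k^{-1/\beta_2}$.
Since $\beta_2<2$, this single pair is more accurate than the median of all the typical ones.
Equating each error with $H^{1/\beta_1}$ gives \eqref{Hn}.

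\section{An example}\label{example}

Let $J^1$ and $J^2$ be independent normal tempered stable processes, and let
\begin{equation}\label{ex}
dX_t=\binom{\alpha_1+\alpha_2}{\alpha_2}dt+\begin{pmatrix}\gamma&1\\0&1\end{pmatrix}dJ_t,
\qquad\alpha\in(-1,1)^2,\quad\gamma\in(1,2).
\end{equation}
This is \eqref{param} with $\mu=\alpha$, $\sigma_1=\gamma$, $\kappa_1=\sigma_2=1$ and $\kappa_2=0$.
Take $h_n$ as in \cite{OU}, and let the $\xi^l_i$ in (RD) be uniform on $[1,2]$.
The moment, smoothness and identifiability conditions of \cite{OU} then hold, as does their renewal condition (R).
By their Proposition~3.3 and Theorem~2.1, the Gaussian quasi-likelihood estimator of $(\alpha,\gamma)$ is asymptotically normal with rate $\sqrt{T_n}$.
Theorems~\ref{lower} and~\ref{upper} and Propositions~\ref{periodic} and~\ref{renewal} give the following comparison.

\begin{corollary}
Let $a\in(0,1/2)$, $\beta_2=3/2$ and $\beta_1=3a/(2-2a)$.
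In the model \eqref{ex} with the above renewal scheme, the optimal rate for $\gamma$ is $\sqrt{T_n}\,h_n^{-a}$.
If both components are observed at the times $ih_n$ instead, it is $\sqrt n=\sqrt{T_n}\,h_n^{-1/2}$.
\end{corollary}

Hence, for any fixed $b>0$, the rate $\sqrt{T_n}$ in \cite{OU} cannot be replaced by $\sqrt{T_n}\,h_n^{-b}$ for any estimator.
This remains true if the law of $J$ is known and attention is restricted to models in which synchronous data give the rate $\sqrt n$.
Table~\ref{tab} lists some values of the exponent.

\begin{table}[h]
\centering
\begin{tabular}{lccc}\hline
&$\beta_1=1/10$&$\beta_1=1/2$&$\beta_1=1$\\\hline
synchronous grid&$1/2$&$1/2$&$1/2$\\
renewal scheme (RD)&$1/16$&$1/4$&$2/5$\\
disjoint periodic grids&$1/18$&$7/30$&$7/18$\\\hline
\end{tabular}
\caption{The exponent $a$ in the optimal rate $\sqrt{T_n}\,h_n^{-a}$ for $\gamma$ when $\beta_2=3/2$.}
\label{tab}
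\end{table}

\section{Proofs}\label{proofs}

\subsection{Preparation}

We drop the index $n$ from $h_n,H_n,T_n$, take $n$ large, and put
\[
u=H^{1/\beta_1},\qquad v=h^{1/\beta_2},\qquad q=2/\beta_2>1.
\]
By \eqref{hcond}, $u\le v\le\sqrt h\le\sqrt H\to0$.
Until the end of Section~\ref{upper-proof}, we condition on the observation times unless stated otherwise.
We call them \emph{$K$-regular} if $r_n\le H$ and both quantities in \eqref{A3} are at most $K$.
Implicit constants may depend on $K$, $\Theta$ and the laws of the subordinators, and on nothing else.

Assumption (A1) gives $\phi_l(\lambda)\lesssim\lambda^{\beta_l/2}$ for $\lambda\ge0$, with the reverse bound for $\lambda\ge1$. Hence, for $0<d\le1$ and $\lambda\ge0$,
\begin{equation}\label{sub}
E[1/\tau^l_d]=\int_0^\infty e^{-d\phi_l(z)}dz\lesssim d^{-2/\beta_l},\qquad
E[1\wedge\lambda\tau^l_d]\le2E[1-e^{-\lambda\tau^l_d}]\lesssim d\lambda^{\beta_l/2}.
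\end{equation}
We have $E[e^{\ii zJ^l_t}]=e^{-t\psi_l(z)}$ with $\psi_l(z)=\phi_l(z^2/2)$. By (A1), the concavity of $\phi_l$ and $\phi_l'(0)=1$,
\begin{equation}\label{psi}
|\psi_l'(z)|\asymp|z|(1+|z|)^{\beta_l-2},\qquad\psi_l'(z)^2\le2\psi_l(z)\le z^2.
\end{equation}

For $\theta,\tilde\theta\in\Theta$, let $\rho(\theta,\tilde\theta)$ be the integral of $(L_n(\theta)L_n(\tilde\theta))^{1/2}$ over the sample space, and let $\hd=(2-2\rho)^{1/2}$ be the Hellinger distance.
We write $A,C$ for the coefficients at $\theta$, and $\bc_1,\bc_2$ for the rows of $C$. Put
\[
m=C^{-1}(A(\tilde\theta)-A),\qquad M=C^{-1}C(\tilde\theta).
\]
For a vector $m$ and a $2\times2$ matrix $F$, define
\[
\mcn(m,F)=\frac{\sqrt H}{u}|m_1|+\frac{|F_{11}|}{\sqrt H}+\frac{|F_{12}|}{u}
+\frac{\sqrt h}{v}|m_2|+\frac{|F_{22}|}{\sqrt h}+\frac{|F_{21}|}{v}.
\]

\begin{lemma}\label{norm}
Assume (A2). Then $\sqrt T\,\mcn(m,M-\Id)\asymp|R_n(\tilde\theta-\theta)|$.
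\end{lemma}

\begin{proof}
With $\delta=\tilde\kappa_1-\kappa_1$, we have $M_{kl}=Q_{kl}\tilde\sigma_l/\sigma_k$ and $m_k=[Q\tilde\mu-\mu]_k/\sigma_k$, where
\begin{equation}\label{Q}
Q=\Gamma(\theta)^{-1}\Gamma(\tilde\theta)=
\begin{pmatrix}1+\delta\tilde\kappa_2&\delta\\ \tilde\kappa_2-\kappa_2-\delta\kappa_2\tilde\kappa_2&1-\delta\kappa_2\end{pmatrix}.
\end{equation}
Thus $|M_{12}|\asymp|\delta|$. Up to factors of order one and errors $O(|\delta|)$, the quantities $M_{21}$, $M_{ll}-1$ and $m_1$ equal the differences in $\kappa_2$, $\sigma_l$ and $\mu_1$.
The same holds for $m_2$ and $\mu_2$, with an additional error $O(|\tilde\kappa_2-\kappa_2|)$.
These errors do not change the order of the weighted sums, because $1/u$ is the largest weight in $\mcn$ and $1/v\ge\sqrt h/v$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{hell-up}
Assume (A1) and (A2). For $K$-regular observation times and all $\theta,\tilde\theta\in\Theta$,
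\[
\hd(\theta,\tilde\theta)\lesssim|R_n(\tilde\theta-\theta)|.
\]
\end{proposition}

Let $a_j$ and $b_j$ be the increments of $\tau^1$ and $\tau^2$ over the $j$-th cell. They are positive almost surely.
A \emph{path} is a sequence $f=(f_i)_{i=0}^N$ in $\R^2$ with $f_0=0$, and we write $\Delta_if=f_i-f_{i-1}$.
Let $\mco f$ be the vector of those numbers $\bc_l\cdot f_i$, $i\ge1$, for which $X^l$ is observed at $t_i$. Define
\[
\mce(f)=\sum_{i=1}^N\Big\{\frac{(\Delta_if^1)^2}{a_i}+\frac{(\Delta_if^2)^2}{b_i}\Big\},\qquad
\|f\|_*^2=\min\{\mce(g)\ ;\ \mco g=\mco f\}.
\]
We need this seminorm for the unit steps $\chi_{l,j}=(e_l1_{\{i\ge j\}})_i$ and the linear paths $\pi_l=\sum_jd_j\chi_{l,j}$.

\begin{lemma}\label{energy}
Under the assumptions of Proposition~\ref{hell-up},
\begin{align}
E\sum_ja_j\|\chi_{1,j}\|_*^2&\lesssim\frac TH,&
E\sum_jb_j\|\chi_{1,j}\|_*^2&\lesssim\frac T{u^2},&
E\|\pi_1\|_*^2&\lesssim\frac{TH}{u^2},\label{en1}\\
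E\sum_jb_j\|\chi_{2,j}\|_*^2&\lesssim\frac Th,&
E\sum_ja_j\|\chi_{2,j}\|_*^2&\lesssim\frac T{v^2},&
E\|\pi_2\|_*^2&\lesssim\frac{Th}{v^2}.\label{en2}
\end{align}
\end{lemma}

\begin{proof}
For $r\in[1-q,1]$ and $z>0$ we have $z^r\le z+z^{1-q}$, so $\sum_jd_j^r\lesssim nh^r$.
By $\|f\|_*^2\le\mce(f)$ and \eqref{sub}, the left-hand sides in \eqref{en2} are at most constant multiples of this sum with $r=0$, $1-q$ and $2-q$, respectively. This proves \eqref{en2}.

For \eqref{en1}, we spread a step of the first coordinate over several cells and correct the observed values with the second coordinate.
Fix $j$, and choose an admissible $G$ that attains the infimum defining $p_j$ up to a factor two.
Write $\mcj_j=\mcj(G)=\{j_1,\dots,j_2\}$ and $a_G=\sum_{i\in\mcj_j}a_i$. Put
\[
g^1_i=\frac1{a_G}\sum_{i'\in\mcj_j,\ i'\le i}a_{i'},\qquad w_i=1_{\{i\ge j\}}-g^1_i.
\]
Then $|w_i|\le1$, and $w_i=0$ unless $j_1\le i<j_2$.
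For $j_1\le i<j_2$, the time $t_i$ lies in $G$, so exactly one component $X^l$ is observed there.
Set $g^2_i=(C_{l1}/C_{l2})w_i$ for these $i$, and $g^2_i=0$ for all others.
The path $g^{(j)}=(g^1,g^2)$ satisfies $\mco g^{(j)}=\mco\chi_{1,j}$, and its increments vanish outside $\mcj_j$.
By (A2), $g^2$ is bounded. Therefore
\begin{equation}\label{cost}
\|\chi_{1,j}\|_*^2\le\mce(g^{(j)})\lesssim\frac1{a_G}+\sum_{i\in\mcj_j}\frac1{b_i}.
\end{equation}

By \eqref{sub}, $E[\mce(g^{(j)})]\lesssim p_j$.
We also have $E[b_j\mce(g^{(j)})]\lesssim d_jp_j$. Indeed, $b_j$ has mean $d_j$ and is independent of each term in \eqref{cost} except $1/b_j$, which contributes $1\le d_j^{1-q}\le d_jp_j$.
Since $\sum_jd_jp_j\le KT/u^2$, the second bound in \eqref{en1} follows.

The cells indexed by $\mcj_j$ have total length at most $3H$. Hence $\sum_{j:\,i\in\mcj_j}d_j\le6H$ for every $i$.
The Cauchy--Schwarz inequality, applied to each increment, gives
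\[
\|\pi_1\|_*^2\le\mce\Big(\sum_jd_jg^{(j)}\Big)\le6H\sum_jd_j\mce(g^{(j)}),
\]
which proves the third bound.

Finally, \eqref{cost} and the trivial bound $\|\chi_{1,j}\|_*^2\le1/a_j$ yield
\[
a_j\|\chi_{1,j}\|_*^2\lesssim\frac{a_j}{a_G}+1\wedge\Big(a_j\sum_{i\in\mcj_j}\frac1{b_i}\Big).
\]
With $d_G=\sum_{i\in\mcj_j}d_i$, the first term has mean
$\int_0^\infty d_j\phi_1'(z)e^{-d_G\phi_1(z)}dz=d_j/d_G\le d_j/|G|\lesssim d_jp_j^{\beta_1/2}$.
For the second term, apply \eqref{sub} conditionally on $\tau^2$ and then Jensen's inequality. Its mean is also $\lesssim d_jp_j^{\beta_1/2}$.
H\"older's inequality now gives
\[
\sum_jd_jp_j^{\beta_1/2}\le T^{1-\beta_1/2}\Big(\sum_jd_jp_j\Big)^{\beta_1/2}\lesssim Tu^{-\beta_1}=T/H.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Proposition~\ref{hell-up}.}
Given the subordinators, the data are Gaussian with covariance $\Sigma=BB^\top$, where the columns of $B$ are $\sqrt{a_j}\,\mco\chi_{1,j}$ and $\sqrt{b_j}\,\mco\chi_{2,j}$ for $1\le j\le N$.
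The map $\mco$ is onto because $C$ is invertible. Thus $\Sigma$ is invertible, and the formula for the minimum-norm solution of a linear system gives $\|f\|_*=|\Sigma^{-1/2}\mco f|$.

Let a dot denote the derivative in a direction $\dot\theta$, and put $\dot m=C^{-1}\dot A$ and $\dot M=C^{-1}\dot C$.
The derivative of the mean is $\mco(\dot m_1\pi_1+\dot m_2\pi_2)$, and the columns of $\dot B$ are
\[
\sqrt{a_j}\,\mco(\dot M_{11}\chi_{1,j}+\dot M_{21}\chi_{2,j}),\qquad
\sqrt{b_j}\,\mco(\dot M_{12}\chi_{1,j}+\dot M_{22}\chi_{2,j}).
\]
Since $\Sigma^{-1/2}B$ has operator norm one, the conditional Fisher information $\mathcal I$ satisfies
\begin{align*}
\mathcal I&=\|\dot m_1\pi_1+\dot m_2\pi_2\|_*^2+\tfrac12\|\Sigma^{-1/2}(\dot BB^\top+B\dot B^\top)\Sigma^{-1/2}\|_{\rm HS}^2\\
&\le\|\dot m_1\pi_1+\dot m_2\pi_2\|_*^2+2\|\Sigma^{-1/2}\dot B\|_{\rm HS}^2,
\end{align*}
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
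Summing over the columns and using Lemma~\ref{energy}, we obtain
\[
E[\mathcal I]\lesssim T\mcn(\dot m,\dot M)^2\lesssim|R_n\dot\theta|^2.
\]
The last inequality is Lemma~\ref{norm} with $\tilde\theta\to\theta$.
By convexity, $\hd^2(\theta,\tilde\theta)$ is at most the mean of the conditional squared Hellinger distance.
The latter is at most $\frac14\int_0^1\mathcal I\,ds$ along the segment $\theta+s(\tilde\theta-\theta)$, and the claim follows.
\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{lower}.}
Let $\delta>0$. By (A3), there is $K$ such that the observation times are $K$-regular with probability at least $1-\delta$ for large $n$.
Total variation is bounded by the Hellinger distance. By Proposition~\ref{hell-up}, the two unconditional laws in the theorem are therefore within $\delta+K'c$ in total variation, where $K'$ does not depend on $c$ or $n$.
The two events $\{|[R_n(\bar\theta_n-\theta)]_j|<c\}$ are disjoint, so the maximum in the theorem is at least $(1-\delta-K'c)/2$.
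Let $n\to\infty$, then $c\to0$, and then $\delta\to0$.
\qed

\subsection{Separation of two parameter values}

\begin{proposition}\label{hell-low}
Assume (A1) and (A2), and suppose that the two families of blocks in (A4) exist. There is $c>0$ such that, for all large $n$ and all $\theta,\tilde\theta\in\Theta$,
\[
\rho(\theta,\tilde\theta)\le\exp\big(-c\min\{T,|R_n(\tilde\theta-\theta)|^2\}\big).
\]
\end{proposition}

Define $\eta\ge0$ by $\rho(\theta,\tilde\theta)=e^{-T\eta^2}$.
By Lemma~\ref{norm}, it suffices to find a constant $\eta_0\in(0,1]$ such that, for large $n$,
\begin{equation}\label{goal}
\eta\le\eta_0\quad\Longrightarrow\quad\mcn(m,M-\Id)\lesssim\eta.
\end{equation}
In this subsection the hypotheses of the proposition are in force and $\eta\le1$.
We write $E$ and $\tilde E$ for expectations under $\theta$ and $\tilde\theta$.

A \emph{statistic of a block} is a function of the increments of each $X^l$ between its observation times in that block.
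Blocks with disjoint interiors give independent data, so $\rho\le\exp(-\frac12\sum_B\hd_B^2)$, where $\hd_B$ is the Hellinger distance for the data of the block $B$.
Consequently there are one short block with $\hd_B^2\le2Kh\eta^2$ and one long block with $\hd_B^2\le2KH\eta^2$. We use only these two blocks.
Put $\ell=h$ for the first and $\ell=H$ for the second.
By the Cauchy--Schwarz inequality, every complex statistic $f$ of the block satisfies
\begin{equation}\label{test}
|\tilde Ef-Ef|\lesssim\eta\sqrt\ell\,\big(E|f|^2+\tilde E|f|^2\big)^{1/2}.
\end{equation}

Let $V_t=C^{-1}(X_t-At)$, and let $V(I)$ be its increment over an interval $I$.
Observing $X^l_t$ amounts to observing $\bc_l\cdot V_t$.
We have $V_t=J_t$ under $\theta$ and $V_t=mt+MJ_t$ under $\tilde\theta$. The characteristic exponents are
\[
\Psi(\zeta)=\psi_1(\zeta_1)+\psi_2(\zeta_2),\qquad\tilde\Psi(\zeta)=-\ii\zeta\cdot m+\Psi(M^\top\zeta).
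\]
We shall bound $D=\tilde\Psi-\Psi$ and its gradient, and then deduce \eqref{goal}.
We use the following property of the principal logarithm. If $F$ is continuous on an interval containing $0$ and $F(0)=0$, then
\begin{equation}\label{log}
\sup|e^{-F}-1|\le\delta\le1/2\quad\Longrightarrow\quad\sup|F|\le2\delta.
\end{equation}

\begin{lemma}\label{grad}
Consider either of the two blocks. Let $I$ be a subinterval with $|I|\asymp\ell$ whose endpoints are observation times of $X^l$.
Let $U=\zeta\cdot V(I)+U^0$ be a real statistic of the block, where $U^0$ depends only on the increments of $V$ outside $I$.
If $|Ee^{\ii U}|\gtrsim1$, then $|\bc_l\cdot\nabla D(\zeta)|\lesssim\eta$.
\end{lemma}

\begin{proof}
Put $f=\bc_l\cdot\{V(I)-\ii|I|\nabla\Psi(\zeta)\}e^{\ii U}$.
Independence and differentiation of the characteristic function of $V(I)$ give
\[
Ef=0,\qquad\tilde Ef=\ii|I|\,\bc_l\cdot\nabla D(\zeta)\,\tilde Ee^{\ii U}.
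\]
Since $e^{-|I|\Psi(\zeta)}\ge|Ee^{\ii U}|\gtrsim1$, \eqref{psi} shows that $|I||\nabla\Psi(\zeta)|^2\le2|I|\Psi(\zeta)\lesssim1$.
Hence $E|f|^2+\tilde E|f|^2\lesssim\ell$.
Applying \eqref{test} to $e^{\ii U}$ gives $|\tilde Ee^{\ii U}|\gtrsim1$, because $\ell\to0$. Applying it to $f$ gives the claim.
\end{proof}

\begin{lemma}\label{short}
We have $|\nabla D(\zeta)|\lesssim\eta$ for $|\zeta|\le1/v$, and $|D(\bc_l/v)|\lesssim\eta/\sqrt h$ for $l=1,2$.
\end{lemma}

\begin{proof}
Let $\{l,l'\}=\{1,2\}$. In the short block, let $I$ join observation times of $X^l$ in the second and fourth subintervals, and let $I'\supset I$ join observation times of $X^{l'}$ in the first and fifth.
Write $\zeta=z_1\bc_1+z_2\bc_2$ and $U=z_l\bc_l\cdot V(I)+z_{l'}\bc_{l'}\cdot V(I')$.
Since $\Psi\lesssim1/h$ at frequencies of size $O(1/v)$,
\[
Ee^{\ii U}=\exp\{-|I|\Psi(\zeta)-|I'\setminus I|\Psi(z_{l'}\bc_{l'})\}\gtrsim1.
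\]
Lemma~\ref{grad} with $l=1,2$ gives the first assertion.
Next, \eqref{test} applied to $e^{\ii\lambda\bc_l\cdot V(I)}$ gives $|e^{-|I|D(\lambda\bc_l)}-1|\lesssim\eta\sqrt h$ for $0\le\lambda\le1/v$.
The second assertion follows from \eqref{log}.
\end{proof}

The long block gives access to higher frequencies in the direction $e_1$.
Write $e_1=\omega_1\bc_1+\omega_2\bc_2$. For a pair $(s,t)$, put
\begin{equation}\label{Z}
Z(s,t)=\omega_1\bc_1\cdot V_s+\omega_2\bc_2\cdot V_t=V^1_s+\omega_2\bc_2\cdot(V_t-V_s).
\end{equation}
Let $Z(\mck)$ be the median of these values over a cluster $\mck$.
The differences $U_j=Z(\mck_j)-Z(\mck_1)$ are statistics of the long block.

\begin{lemma}\label{median}
There is a constant $c_*\in(0,1]$ such that $|Ee^{\ii\lambda U_j}|\ge1/2$ for $0\le\lambda\le c_*/u$.
\end{lemma}

\begin{proof}
It suffices to show that $U_j/u$ is tight under $\theta$, uniformly in $n$, $\theta$ and the clusters.
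Let $B$ be the block and $b$ its left endpoint.
For a cluster with pairs $(s_i,t_i)$, $1\le i\le k$, put $\varepsilon_i=\omega_2\bc_2\cdot(J_{t_i}-J_{s_i})$. Then
\[
|Z(\mck)-J^1_b|\le\sup_{s\in B}|J^1_s-J^1_b|+|\mathrm{med}(\varepsilon_1,\dots,\varepsilon_k)|.
\]
By \eqref{sub}, $\tau^1_{KH}/u^2$ is tight. Hence the supremum divided by $u$ is tight.

The $\varepsilon_i$ are independent, and they are centered Gaussian given the subordinators.
By \eqref{sub} and $\beta_1<\beta_2$, the variables $(\tau^1_d+\tau^2_d)/d^q$, $0<d\le1$, form a tight family.
Each span has a length $d$ with $d^q\lesssim ku^2$, so the conditional variances divided by $ku^2$ are uniformly tight.
It follows that, for some $c>0$ and all $x>0$,
\[
P(\varepsilon_i>xu)=P(\varepsilon_i<-xu)\le\tfrac12-c\min\{1,x/\sqrt k\}.
\]
By Hoeffding's inequality, the median exceeds $xu$ in absolute value with probability at most $2\exp(-2c^2\min\{k,x^2\})$.
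This is as small as we wish when $k\ge k_0$ and $x^2\ge k_0$, with $k_0$ large.
For $k<k_0$, the variables $\max_i|\varepsilon_i|/u$ are themselves uniformly tight.
\end{proof}

\begin{lemma}\label{long}
We have $|\nabla D(\lambda e_1)|\lesssim\eta$ for $0\le\lambda\le c_*/u$. Moreover,
\[
H|D(c_*e_1/u)|\lesssim\eta\sqrt H+\mathcal R,
\]
where $\mathcal R=0$ for a block of type (i), and $\mathcal R=u^{\beta_2}\max_l|D(c_*\omega_l\bc_l/u)|$ for a block of type (ii).
\end{lemma}

\begin{proof}
We use here that $r_n\le H$, which we add to the hypotheses of Proposition~\ref{hell-low}; it is part of (A3).
For each $l$, the gap between $\mck_1$ and $\mck_2$ then contains an interval $I$ with $|I|\ge H$ whose endpoints are observation times of $X^l$.
The median commutes with translations. Thus, by \eqref{Z}, $U_2-V^1(I)$ depends only on the increments outside $I$.
Lemmas~\ref{grad} and~\ref{median}, applied to $\lambda U_2$, give the first assertion.

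For type (i), let $\mck_3=\mck_2+a$, so that $a\asymp H$. Choose a time $r$ between $\mck_1$ and $\mck_2$. Then
\begin{align*}
U_2&=\{V^1_r-Z(\mck_1)\}+\{Z(\mck_2)-V^1_r\},\\
U_3&=\{V^1_r-Z(\mck_1)\}+\{V^1_{r+a}-V^1_r\}+\{Z(\mck_3)-V^1_{r+a}\}.
\end{align*}
Under either parameter, the terms in each line are independent, and the last terms of the two lines have the same law.
Therefore the contributions of the medians cancel in the ratio
\[
e^{-aD(\lambda e_1)}=\frac{\tilde Ee^{\ii\lambda U_3}}{Ee^{\ii\lambda U_3}}\cdot\frac{Ee^{\ii\lambda U_2}}{\tilde Ee^{\ii\lambda U_2}}
=1+O(\eta\sqrt H),\qquad0\le\lambda\le c_*/u.
\]
The last equality uses \eqref{test} and Lemma~\ref{median}. Now apply \eqref{log}.

For type (ii), let $a\asymp H$ be the distance between the two spans, and let $d,d'\le Ku^{\beta_2}$ be their lengths.
The statistic $U_2$ is linear. For some $l,l'\in\{1,2\}$ determined by the order of the times in each pair,
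\[
\frac{\tilde Ee^{\ii\lambda U_2}}{Ee^{\ii\lambda U_2}}
=\exp\{-aD(\lambda e_1)-dD(\lambda\omega_l\bc_l)-d'D(\lambda\omega_{l'}\bc_{l'})\}.
\]
The left-hand side is again $1+O(\eta\sqrt H)$, and \eqref{log} completes the proof.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{hell-low} (with $r_n\le H$).}
We prove \eqref{goal} in three steps.

\smallskip
\emph{Step 1: $M$ is close to the identity.}
We claim that $\|M-\Id\|$ is smaller than any prescribed constant if $\eta_0$ is small and $n$ is large.
Otherwise there is a sequence along which $n\to\infty$, $\eta\to0$, and $(\theta,\tilde\theta)$ converges to a limit with $M\ne\Id$.
By Lemma~\ref{short}, $D$ vanishes identically at this limit, so $\Psi(M^\top\zeta)=\Psi(\zeta)$ for all $\zeta$.
Taking $\zeta=\lambda e_1$ with $\lambda\to\infty$ gives $M_{12}=0$, since $\beta_1<\beta_2$.
By \eqref{Q}, $M$ then has a positive diagonal.
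The second derivatives at zero give $MM^\top=\Id$. A triangular orthogonal matrix with positive diagonal is the identity, which is a contradiction.

\smallskip
\emph{Step 2: the off-diagonal entries.}
Put $x=|M_{12}|$ and $y=|M_{21}|$. We have
\begin{align*}
\mathrm{Re}\,\partial_2D(\lambda e_1)&=M_{21}\psi_1'(\lambda M_{11})+M_{22}\psi_2'(\lambda M_{12}),\\
\mathrm{Re}\,\partial_1D(\lambda e_2)&=M_{11}\psi_1'(\lambda M_{21})+M_{12}\psi_2'(\lambda M_{22}).
\end{align*}
By \eqref{psi} and Step 1, for $\lambda\ge1$,
\begin{align}
\lambda x&\lesssim|\nabla D(\lambda e_1)|+y\lambda^{\beta_1-1}\quad\text{if }\lambda x\le1,\label{x}\\
\lambda y&\lesssim|\nabla D(\lambda e_2)|+x\lambda^{\beta_2-1}\quad\text{if }\lambda y\le1.\label{y}
\end{align}
Take $\lambda=\min\{1/v,1/(x+y)\}$. Adding \eqref{x} and \eqref{y} and using Lemma~\ref{short}, we get
\[
\lambda(x+y)\lesssim\eta+\lambda^{\beta_2-2}\lambda(x+y).
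\]
By Step 1 we may assume that $\lambda$ is large enough for the last term to be absorbed. Thus $\lambda(x+y)\lesssim\eta$.
For small $\eta_0$ this forces $\lambda=1/v$, and so $x+y\lesssim\eta v$.

Next take $\lambda=\min\{c_*/u,1/x\}$ in \eqref{x}.
Since $\lambda^{\beta_1-1}\le\lambda^{\beta_1/2}\le H^{-1/2}\le1/v$, Lemma~\ref{long} gives $\lambda x\lesssim\eta$.
For small $\eta_0$ this forces $\lambda=c_*/u$. We have shown that
\begin{equation}\label{off}
x\lesssim\eta u,\qquad y\lesssim\eta v.
\end{equation}

\smallskip
\emph{Step 3: the diagonal entries and the drift.}
Put $s_l=|M_{ll}-1|$. We have $\mathrm{Im}\,D(\zeta)=-\zeta\cdot m$.
For $\lambda\ge1$ and $|\zeta|\lesssim\lambda$, \eqref{psi} and \eqref{off} give
\begin{equation}\label{re}
\begin{gathered}
\mathrm{Re}\,D(\zeta)=\sum_{l=1}^2\{\psi_l(M_{ll}\zeta_l)-\psi_l(\zeta_l)\}+O(\lambda^{\beta_2\vee1}\eta v),\\
|\psi_l(M_{ll}z)-\psi_l(z)|\asymp s_lz^2(1+|z|)^{\beta_l-2}.
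\end{gathered}
\end{equation}
Use the second assertion of Lemma~\ref{short}, taking imaginary parts for $l=1,2$ and the real part for $l=2$.
At $\lambda=1/v$, the remainder in \eqref{re} is $O(\eta/\sqrt h)$. Since $C_{22}\asymp1$, we obtain
\begin{equation}\label{fast}
|m|\lesssim\eta v/\sqrt h,\qquad s_2\lesssim\eta\sqrt h+h^{1-\beta_1/\beta_2}s_1.
\end{equation}
If the long block is of type (ii), then $\beta_2>1$ and $u^{\beta_2-1}\le v^{\beta_2-1}=h/v$.
In that case \eqref{re} with $\lambda=1/u$ and \eqref{fast} give
\[
\mathcal R\lesssim u^{\beta_2-1}|m|+u^{\beta_2-\beta_1}s_1+s_2+\eta v\lesssim\eta\sqrt h+o(1)s_1.
\]
The resulting bound on $\mathcal R$ is trivial for type (i).

For $\lambda=c_*/u$ we have
\[
D(\lambda e_1)=-\ii\lambda m_1+\psi_1(\lambda M_{11})-\psi_1(\lambda)+\psi_2(\lambda M_{12}),
\]
and the last term is $O(\eta^2)$ by \eqref{psi} and \eqref{off}.
Since $H\lambda^{\beta_1}\asymp1$, Lemma~\ref{long} yields
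\[
s_1+H|m_1|/u\lesssim\eta\sqrt H+o(1)s_1.
\]
Hence $s_1\lesssim\eta\sqrt H$ and $|m_1|\lesssim\eta u/\sqrt H$.
Finally, $h^{1-\beta_1/\beta_2}\sqrt H\le h^{1-\beta_1/(2\beta_2)}\le\sqrt h$ by \eqref{hcond}, so \eqref{fast} gives $s_2\lesssim\eta\sqrt h$.
Together with \eqref{off} and \eqref{fast}, these bounds prove \eqref{goal}.
\qed

\subsection{Proof of Theorem~\ref{upper}}\label{upper-proof}

By (A3) and (A4), it suffices to prove the conditional statement for each large $K$, uniformly over $K$-regular observation times that admit the two families of blocks.
Such times satisfy $r_n\le H$.
For $w\in\mathcal W=R_n(\Theta-\theta)$, put $\mcz(w)=\{L_n(\theta+R_n^{-1}w)/L_n(\theta)\}^{1/2}$.
Propositions~\ref{hell-up} and~\ref{hell-low} give
\[
E|\mcz(w)-1|\lesssim|w|,\qquad E\mcz(w)\le e^{-c|w|^2}+e^{-cT}.
\]
Fix $\delta\in(0,1)$. For large $n$, the set $\mathcal W$ contains a cube of side $\delta$ with a vertex at the origin.
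Markov's inequality, applied to the integral of $|\mcz-1|$ over this cube, gives
$P(\int_{\mathcal W}\mcz(w)dw<\delta^6/2)\lesssim\delta$.
Moreover,
\[
|R_n(\hat\theta_n-\theta)|\le x+\frac{\int_{\mathcal W\cap\{|w|>x\}}|w|\mcz(w)dw}{\int_{\mathcal W}\mcz(w)dw}.
\]
The diameter of $\mathcal W$ is bounded by a power of $n$, while $T\ge n^\epsilon$. Hence
\[
P\big(|R_n(\hat\theta_n-\theta)|>x+1\big)\lesssim\delta+\delta^{-6}\Big(\int_{|w|>x}|w|e^{-c|w|^2}dw+o(1)\Big)
\]
uniformly in $\theta$. Let $n\to\infty$, then $x\to\infty$, and then $\delta\to0$.
\qed

\subsection{Proof of Proposition~\ref{periodic}}

Here and in the next subsection, constants may depend on the sampling scheme.
We have $r_n\le h$ and $d_j\asymp h$, so the first quantity in \eqref{A3} is bounded.

If $\Lambda^1\cap\Lambda^2\ne\emptyset$, take the $j$-th cell as $G$. This gives $p_j\lesssim h^{-2/\beta_1}=u^{-2}$.
If the sets are disjoint, every open subinterval of $(0,t_N)$ of length $H$ is admissible, and the definition of $H$ is equivalent to
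\begin{equation}\label{bal}
(H/h)u^2=h^q.
\end{equation}
Hence $p_j\lesssim u^{-2}+(H/h)h^{-q}=2u^{-2}$. In both cases (A3) follows.

Every closed subinterval of $[0,T]$ of length $5h$ is a short block.
Choose $\lambda^l\in\Lambda^l$, with $\lambda^1=\lambda^2$ if possible, and let $k$ be the least odd integer with $k\ge H/h$.
The pairs $(h(i+\lambda^1),h(i+\lambda^2))$, $i_0\le i<i_0+k$, form a cluster.
Indeed, their spans have length zero in the first case, and at most $h\le(ku^2)^{\beta_2/2}$ in the second, by \eqref{bal}.
This cluster and its translates by $4kh$ and $8kh$ make $[i_0h,(i_0+9k)h]$ a long block of type (i).
Its length is at most $27H$, and (A4) follows.
\qed

\subsection{Proof of Proposition~\ref{renewal}}

We measure time in units of $h$, so that the observation interval is $[0,n]$, and we put $k=H/h$.
Then $k$ is at least a positive power of $n$, $n/k\to\infty$, $1<q<2$, and
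\begin{equation}\label{bal2}
u^2=(h/k)^q.
\end{equation}
Write $\bar d_j=d_j/h$ and $\bar p_j=h^qp_j$.

We use the renewal density theorem in the following form (Feller~\cite[Section XI.3]{F}).
If the interarrival law has a bounded density $f$ and a finite mean $\bar\xi$, then the renewal density $\varrho=\sum_{i\ge1}f^{*i}$ satisfies $\varrho(t)-f(t)\to1/\bar\xi$ as $t\to\infty$.
Since $\varrho$ is locally bounded, it is bounded on $(0,\infty)$, and it is bounded away from zero for large $t$.
The factorial moment density of a renewal process at $0<x_1<\cdots<x_r$ is $\varrho(x_1)\prod_{i=2}^r\varrho(x_i-x_{i-1})$.
Thus both renewal processes, and their superposition, have bounded factorial moment densities of every order.

Almost surely, the two processes have no common positive point.
The number of renewal intervals meeting $[0,n]$ is $O_p(n)$, and $nP(\xi^l_1\ge k)\to0$.
Hence the event $\Omega_n$ that all these intervals are shorter than $k$ has probability tending to one. On $\Omega_n$ we have $r_n\le H$.

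\smallskip
\emph{Verification of (A3).}
Call two positive points $x<x'$ of the superposition \emph{close} if $x'-x\le1$.
The sum of $(x'-x)^{1-q}$ over close points in $[0,n]$ has mean $O(n)$, because $q<2$.
There are at most $n$ cells longer than one, and the first cell contributes $O_p(1)$. Therefore
\begin{equation}\label{cells}
\sum_j\bar d_j^{\,1-q}=O_p(n).
\end{equation}

For an interval $G$, let $Y(G)$ be the sum of $(x'-x)^{-q}$ over close points in $G$.
The indicator of $\{Y(G)>y\}$ is at most the corresponding sum of $1\wedge\{(x'-x)^{-q}/y\}$, and
$\int_0^\infty1\wedge(z^{-q}/y)\,dz\lesssim y^{-1/q}$.
The bounds on the factorial moment densities of orders two and four therefore give, for disjoint intervals $G,G'$ of length at most $4k$,
\begin{equation}\label{tails}
P(Y(G)>\lambda k^q)\lesssim\lambda^{-1/q},\qquad
P(Y(G)\wedge Y(G')>\lambda k^q)\lesssim\lambda^{-2/q}.
\end{equation}
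Since $2/q=\beta_2>1$, we obtain $E[Y(G)\wedge Y(G')]\lesssim k^q$.

Suppose that $\Omega_n$ occurs and that $t\in[2k,n-2k]$ lies in the $j$-th cell.
Both $(t-k,t)$ and $(t,t+k)$ are admissible, and each meets at most $k+2$ cells longer than one. By \eqref{bal2},
\[
\bar p_j\le k^q+\bar d_j^{\,-q}+(k+2)+Y([t-2k,t))\wedge Y((t,t+2k]).
\]
For $t<2k$ we use only the interval on the right, and for $t>n-2k$ only the interval on the left.
The minimum is then replaced by $Y((0,4k])$ or $Y([n-4k,n])$, each of which is $O_p(k^q)$ by \eqref{tails}.
Integrating over $t$ and using \eqref{cells}, we get $\sum_j\bar d_j\bar p_j=O_p(nk^q)$.
By \eqref{bal2}, this is $\sum_jd_jp_j=O_p(T/u^2)$, and (A3) holds.

\smallskip
\emph{Short blocks.}
Choose $L\ge1$ with $E[\xi^l_11_{\{\xi^l_1\ge L\}}]\le E[\xi^l_1]/40$ for $l=1,2$.
By the law of large numbers, the renewal intervals of length at least $L$, from both processes together, cover at most $n/20+o_p(n)$ of $[0,n]$.
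Hence at most $n/(20L)+o_p(n)$ of the intervals $[iL,(i+1)L]\subset[0,n]$ are missed by one of the processes.
With probability tending to one, at least $n/(10L)$ of the intervals $[5iL,5(i+1)L]\subset[0,n]$ are therefore short blocks.

\smallskip
\emph{Long blocks.}
Let $B_j=[10kj,10k(j+1)]$. Let $\mathcal G_j$ be generated by the points of each process up to and including its first point after $10kj$.
Let $F_j\in\mathcal G_j$ be the event that both of these first points are at most $10kj+k$.
Let $N_1$ and $N_2$ count the pairs $(s,t)$ with $|s-t|\le1/k$ and with $s-10kj$ in $[3k,4k]$ and $[8k,9k]$, respectively.
By \eqref{bal2}, each such pair is a cluster. So $B_j$ is a long block of type (ii) if $N_1N_2>0$ and $K\ge10$.

Given $\mathcal G_j$, the two processes continue as independent renewal processes.
On $F_j$, the lower bound on the renewal densities gives
\[
E[N_1N_2\mid\mathcal G_j]\gtrsim(k\cdot k^{-1})^2=1.
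\]
Also $E[N_i^4\mid\mathcal G_j]\lesssim1$ on $F_j$.
To see this, expand $N_i^4$ as a sum over four pairs, viewed as the edges of a graph on their distinct points.
There are finitely many possible graphs, the factorial moment densities are bounded, and a connected component with $r\ge2$ points ranges over a set of volume $O(k\cdot k^{-(r-1)})=O(1)$.
The Cauchy--Schwarz inequality now gives, on $F_j$,
\[
P(N_1N_2>0\mid\mathcal G_j)\ge\frac{E[N_1N_2\mid\mathcal G_j]^2}{E[N_1^2N_2^2\mid\mathcal G_j]}\ge c
\]
for a constant $c\in(0,1]$.

Let $\iota_j$ be the indicator of $F_j^c\cup\{N_1N_2>0\}$.
It is $\mathcal G_{j+1}$-measurable, and $E[\iota_j\mid\mathcal G_j]\ge c$.
Put $\nu_n=\lfloor n/(10k)\rfloor$, which tends to infinity.
Chebyshev's inequality for the martingale $\sum_j(\iota_j-E[\iota_j\mid\mathcal G_j])$ shows that $\sum_{j<\nu_n}\iota_j\ge c\nu_n/2$ with probability tending to one.
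On $\Omega_n$, all the events $F_j$ with $j<\nu_n$ occur.
Since $\nu_n\asymp T/H$, this proves (A4).
\qed

\end{document}
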